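\documentclass[journal]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bProb}{\bar{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ocp}{\textbf{OCP}\xspace}
\newcommand{\socp}{\textbf{SOCP}}
\newcommand{\avar}{\textrm{AV@R}\xspace}

\begin{document}

\title{Sample Average Approximation for\\ Risk-Averse Trajectory Optimization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
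\maketitle

\begin{abstract}
Sampling turns a stochastic control problem with an average-value-at-risk constraint into a deterministic program. Lew, Bonalli, and Pavone state that the solutions of this program almost surely approach the true optimal controls, and their proof rests on uniform concentration inequalities and random set theory. We show that the statement needs a correction, and give a short, self-contained proof of the corrected result. The setting is theirs: a feasible problem with Lipschitz data, bounded constraint functions, and a compact finite-dimensional control space, whose parameterization we take to be Lipschitz. The original conclusion holds at all but countably many risk levels. It holds at every level if the risk constraint receives the same vanishing padding as the terminal constraint. A scalar example shows that it can fail otherwise. The proof needs a convergence rate at only one fixed control at a time, which Hoeffding's inequality provides.
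\end{abstract}

\section{Introduction}\label{sec:intro}
A planner that replaces uncertainty with samples should recover optimal behavior as more samples are drawn. The main theorem of Lew, Bonalli, and Pavone \cite[Theorem 1]{LBP23} asserts this property for a controlled stochastic differential equation (SDE), subject to a terminal equality constraint in expectation and an average-value-at-risk (\avar) constraint on the whole trajectory. Their sampled problem relaxes the terminal constraint by a vanishing padding and leaves the risk constraint unpadded.

There are two reasons to revisit this theorem:
\begin{itemize}
\item Its proof calls on a general result of \cite{LBP22}, which combines symmetrization, Dudley's entropy integral, McDiarmid's inequality, and the convergence theory of random compact sets.
\item That result requires either a constraint qualification or a padded inequality constraint, and \cite[Theorem 1]{LBP23} has neither. In fact, \emph{the statement as printed is false} (Example \ref{ex:counter}).
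\end{itemize}

\textbf{Contributions:} We consider feasible problems under the assumptions (A1)--(A4) of \cite{LBP23}, with the finite-dimensional parameterization in (A3) understood to be Lipschitz.
\begin{itemize}
\item First, we prove the conclusion of \cite[Theorem 1]{LBP23}, for the same sampled problem and the same padding sequences, at every risk level outside an explicit countable set. If the risk constraint is also padded, we prove it at every level (Theorem \ref{thm:main}).
\item Second, the proof dispenses with all four tools listed above (Table \ref{table:tools}). It invokes no consistency theorem, uniform law of large numbers, or continuity criterion. The facts of this kind that we need are proved in a few lines each.
\item Finally, we show that the exceptional levels cannot be dropped from the unpadded statement (Example \ref{ex:counter}), and that convergence along a subsequence survives at these levels (Proposition \ref{prop:sub}).
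\end{itemize}

The simplification comes from separating two tasks. To show that limits of sampled solutions are feasible, we need uniform convergence but \emph{no rate}. To show that they are optimal, we need a good competitor to satisfy the sampled constraints, which takes a rate but \emph{no uniformity}. A uniform rate, the expensive part of the earlier proof, is never required.

\begin{table}[!t]
\caption{Ingredients of the two proofs.}
\label{table:tools}
\centering
\begin{tabular}{p{1.5cm}p{3.1cm}p{2.9cm}}
\toprule
Step & \cite{LBP23,LBP22} & This work\\
\midrule
Dependence on the control & H\"older continuity, with a square-integrable constant & A modulus of continuity with vanishing mean\\[1mm]
Constraint error & Symmetrization, Dudley's integral, McDiarmid's inequality & Scalar strong law on a finite net\\[1mm]
Sampled feasibility & Hausdorff convergence of random compact sets & Hoeffding's inequality at a fixed control\\
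\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}
The closest work is \cite{LBP23,LBP22}, from which we take the formulation and the padding. The proof in \cite{LBP23} refers to Theorem 5.1 of \cite{LBP22}. In the arXiv version of \cite{LBP22} that we use, the result on inequality constraints is Theorem 4.1. It has a padded variant and a variant with a constraint qualification, so the padded case of our theorem is a new proof of a known guarantee. That paper also tests feasibility at an optimal point, but it bounds the error there by a uniform inequality and goes on to prove convergence of the entire feasible set. Uniform inequalities also give the finite-sample bound \cite[Lemma 1]{LBP23}, a separate result that we do not address.

Our ingredients have well-known sources. Lemma \ref{lem:cont} is Kolmogorov's chaining argument (see \cite[Theorem 2.9]{LeGall}), with a weaker conclusion. Lemma \ref{lem:ulln} is the classical finite-net proof of a uniform law, as in \cite{Jennrich} and \cite[Chapter 7]{SDR}. Lemma \ref{lem:compact} is a variant of \cite[Theorem 5.5]{SDR}, which already asks that only one optimal solution be approximated by sampled feasible points, but leaves this as a hypothesis. Tian and Royset \cite[Theorems 2.2--2.3]{TR} impose a rate at a single minimizer for \emph{penalized} approximations with finite-dimensional noise. This is the nearest precedent that we know for our use of Hoeffding's inequality.

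Unrelaxed approximations of expectation constraints are known to be unstable, see \cite[Remark 2.1]{LBP22} and \cite[Example 2.4]{TR}. Example \ref{ex:counter} exhibits this effect within the assumptions of \cite{LBP23}. Comparing a sampled problem with a true problem at another risk level is familiar for chance constraints \cite{LA}. We use such a comparison, and the monotonicity of the optimal value, to handle the unpadded \avar constraint.

\section{Risk functions}\label{sec:risk}
Write $y_+=\max(y,0)$. For a risk level $\alpha\in(0,1)$ and an integrable random variable $Z$, we use the formula of \cite{RU},
\begin{equation}\label{eq:avar}
\avar_\alpha(Z)=\inf_{t\in\R}\E\big[t+\alpha^{-1}(Z-t)_+\big].
\end{equation}
If $|Z|\le L$, the integrand is decreasing in $t$ on $(-\infty,-L]$ and increasing on $[L,\infty)$. The infimum is therefore attained in $[-L,L]$. This applies to any distribution on $[-L,L]$, including an empirical one.

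\section{Problem formulation}\label{sec:problem}
We recall the setting of \cite{LBP23}. A filtered probability space $(\Omega,\mathcal G,\F,\Prob)$ carries an $n$-dimensional $\F$-Brownian motion $W$, a random initial state $x_0\in\R^n$, and a random parameter $\xi\in\R^q$. Controls belong to a set $\U\subset L^2([0,T],U)$, where $U\subset\R^m$ is compact. The trajectory $x_u$ starts at $x_0$ and solves
\begin{equation}\label{eq:sde}
\dd x(s)=b(x(s),u(s),\xi)\,\dd s+\sigma(x(s),u(s),\xi)\,\dd W_s .
\end{equation}
We write $\|u\|$ for the $L^2$ norm of a control and $\|x\|_\infty$ for the uniform norm of a trajectory. Given real-valued functions $\ell,\varphi,G$ and an $\R^{n_h}$-valued function $H$, define the random variables
\begin{align*}
f(u)&=\int_0^T\ell(x_u(s),u(s))\,\dd s+\varphi(x_u(T)),\\
Z_u&=\sup_{s\in[0,T]}G(x_u(s),\xi),\qquad h(u)=H(x_u(T)),\\
g_\alpha(u,t)&=t+\alpha^{-1}(Z_u-t)_+ .
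\end{align*}
The optimal control problem is
\begin{align*}
\ocp:\quad \inf_{u\in\U}\ &\E[f(u)]\\
\text{s.t.}\ \ &\avar_\alpha(Z_u)\le0,\quad \E[h(u)]=0 .
\end{align*}
As this formulation presumes, the cost is integrable.\footnote{This convention loses nothing. By (A2) and \eqref{eq:moment} below, $f(u)-f(u_0)$ is integrable for any fixed $u_0\in\U$. It can be used in place of $f(u)$ without changing the solutions of any sampled problem.} Let $S$ be the set of optimal controls and $V(\alpha)$ the optimal value, with $V(\alpha)=+\infty$ if \ocp is infeasible.

Since $g_\alpha$ is nonincreasing in $\alpha$, so is $V$. A monotone function has at most countably many jumps, so the set of \emph{exceptional risk levels}
\begin{equation}\label{eq:exc}
\Exc=\Big\{\alpha\in(0,1):\ V(\alpha)<\lim_{\beta\uparrow\alpha}V(\beta)\Big\}
\end{equation}
is at most countable. It is determined by the true problem alone.

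\section{Sample average approximation (SAA)}\label{sec:saa}
Let $\bar\omega=(\omega^1,\omega^2,\dots)$ be independent samples from $\Prob$, with joint law $\bProb$, and write $\E_M[Y]=\frac1M\sum_{i=1}^MY(\omega^i)$. Given paddings $\delta_M>0$ and $\eta_M\ge0$, the sampled problem is
\begin{align*}
\socp_M:\quad \inf_{u\in\U,\,t\in\R}\ &\E_M[f(u)]\\
\text{s.t.}\ \ &\E_M[g_\alpha(u,t)]\le\eta_M,\\
&-\delta_M\le\E_M[h(u)]\le\delta_M,
\end{align*}
where the last constraint is componentwise. The problem of \cite{LBP23} is the case $\eta_M=0$. Let $V_M$ be the optimal value and $S_M\subseteq\U$ the set of controls occurring in optimal pairs $(u,t)$. Both depend on $\bar\omega$.

\section{Theoretical analysis}\label{sec:theory}
We use the four assumptions of \cite{LBP23}. Each inequality is required for all values of its arguments.
\begin{itemize}
\item[] \textbf{(A1)} $b$ and $\sigma$ are continuous and, for some $K<\infty$,
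\begin{multline*}
\|b(x,u,\xi)-b(y,v,\xi)\|+\|\sigma(x,u,\xi)-\sigma(y,v,\xi)\|\\
\le K(\|x-y\|+\|u-v\|).
\end{multline*}
\item[] \textbf{(A2)} $\ell,\varphi,G,H$ are continuous and, for some $L<\infty$,
\begin{gather*}
|G(x,\xi)-G(y,\xi)|+\|H(x)-H(y)\|\le L\|x-y\|,\\
|G(x,\xi)|+\|H(x)\|\le L,\\
|\ell(x,u)-\ell(y,v)|+|\varphi(x)-\varphi(y)|\hspace{22mm}\\
\hspace{35mm}\le L(\|x-y\|+\|u-v\|).
\end{gather*}
\item[] \textbf{(A3)} $\U$ is parameterized by a compact subset of $\R^z$, $z\ge1$, through a Lipschitz map into $L^2$.
\item[] \textbf{(A4)} $x_0$ and $\xi$ are square-integrable and $\F_0$-measurable.
\end{itemize}
By (A1) and (A4), the SDE has a unique solution for each control: apply the usual existence theorem on the $\F_0$-measurable events $\{\|\xi\|\le j\}$. In \cite{LBP23}, (A3) speaks of identifying $\U$ with a compact subset of $\R^z$. We make explicit that the identification is Lipschitz. For the piecewise-constant controls used in \cite{LBP23,LBP22}, the two norms are even proportional. A merely topological identification would not suffice (Example \ref{ex:topological}).

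Each $x_u$ is defined only up to a null set, whereas $\socp_M$ evaluates all controls on the same samples. As in \cite{LBP23}, we use the version that is continuous in $u$, which Lemma \ref{lem:cont} constructs. Since $\U$ is separable, any two such versions agree for all $u$ outside a single null set.

For nonempty compact sets $A,B\subseteq\U$, let
\[
\bD(A,B)=\sup_{u\in A}\inf_{v\in B}\|u-v\|.
\]
The quantity $\bD(S_M,S)$ is defined only if \ocp is feasible, so we state this hypothesis explicitly.

\begin{theorem}[Asymptotic Optimality]\label{thm:main}
Assume (A1)--(A4) and that \ocp is feasible. Let $\delta_M=CM^{\epsilon-1/2}$, where $C>0$ and $\epsilon\in(0,\frac12)$. Suppose that either
\begin{itemize}
\item[(i)] $\eta_M=\delta_M$ and $\alpha\in(0,1)$ is arbitrary, or
\item[(ii)] $\eta_M=0$ and $\alpha$ lies outside the countable set $\Exc$.
\end{itemize}
Then $S$ is nonempty and compact. Moreover, $\bProb$-almost surely, $S_M$ is nonempty and compact for all large $M$, and
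\begin{equation}\label{eq:conclusion}
\bD(S_M,S)\to0,\qquad V_M\to V(\alpha).
\end{equation}
\end{theorem}

The complete proof is in Appendix \ref{app:main}. Case (ii) is the statement of \cite[Theorem 1]{LBP23} with the levels in $\Exc$ removed.

\begin{remark}[\textbf{constraint qualification}]\label{rem:cq}
Case (ii) covers every problem that satisfies the usual qualification: some optimal control is a limit of feasible controls $u_j$ with $\avar_\alpha(Z_{u_j})<0$. Indeed, choose $t_j$ with $\E[g_\alpha(u_j,t_j)]<0$. This inequality persists when $\alpha$ is slightly decreased. Since the expected cost is continuous (Lemma \ref{lem:ulln}),
$\lim_{\beta\uparrow\alpha}V(\beta)\le\E[f(u_j)]\to V(\alpha)$, so $\alpha\notin\Exc$.
\end{remark}

Without padding, a weaker guarantee holds at all levels, including the exceptional ones. It is proved in Appendix \ref{app:sub}.

\begin{proposition}[Subsequential Optimality]\label{prop:sub}
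Assume (A1)--(A4) and that \ocp is feasible. Let $\delta_M$ be as in Theorem \ref{thm:main} and $\eta_M=0$. Then, $\bProb$-almost surely, there is a subsequence of sample sizes, depending on $\bar\omega$, along which $S_M$ is nonempty and \eqref{eq:conclusion} holds.
\end{proposition}

\section{Counterexamples}\label{sec:examples}
We use the following standard fact. If $Y$ is bounded and not almost surely constant, then almost surely
\begin{equation}\label{eq:signs}
\E_M[Y]-\E[Y]\ \text{ takes each sign infinitely often.}
\end{equation}
Indeed, the tail event $\{\limsup_M\sqrt M(\E_M[Y]-\E[Y])\ge1\}$ has positive probability by the central limit theorem, and hence probability one by Kolmogorov's zero--one law. The same applies to $-Y$.

\begin{example}[\textbf{failure at an exceptional level}]\label{ex:counter}
Fix any $\alpha\in(0,1)$. Let $T=1$, let $\U$ consist of the constant controls $u\in[0,2]$, and take $\dd x=u\,\dd s$ with $x_0=0$. Let $\xi$ be a Bernoulli variable of mean $\alpha/2$. With $\chi(y)=\min(y_+,1)$, set
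\[
\ell(x,u)=-u,\quad \varphi=H=0,\quad G(x,\xi)=\chi(x)+\chi(\xi)-\tfrac32 .
\]
Assumptions (A1)--(A4) hold, and $Z_u=\min(u,1)+\xi-\frac32$. By \eqref{eq:avar}, a Bernoulli variable of mean $p$ has $\avar_\alpha$ equal to $\min(1,p/\alpha)$. Hence $\avar_\alpha(Z_u)=\min(u,1)-1\le0$ for every control, and $S=\{2\}$.

With $\eta_M=0$, a control is feasible for $\socp_M$ exactly when
\[
\min(u,1)\le\tfrac32-\min\big(1,\E_M[\xi]/\alpha\big).
\]
The right side is at least $\frac12$, so $S_M$ is always nonempty. Whenever $\E_M[\xi]>\alpha/2$, the right side is below $1$, so $S_M\subset[0,1)$ and $\bD(S_M,S)>1$. By \eqref{eq:signs}, this occurs infinitely often almost surely. Thus the conclusion of \cite[Theorem 1]{LBP23} fails with probability one, for all $C$ and $\epsilon$.
\end{example}

\begin{example}[\textbf{the meaning of (A3)}]\label{ex:topological}
Let $\psi_1,\psi_2,\dots$ be orthonormal functions on $[0,1]$ with values in $\{-1,1\}$, and let $u_k=\psi_k/(\log(k+2))^{1/4}$. The set $\U=\{0,u_1,u_2,\dots\}$ is homeomorphic to a compact subset of $\R$. Take $T=1$, $\dd x=u\,\dd W_s$, $x_0=0$, $\varphi(x)=x$, $\ell=H=0$, and $G=-1$. Every control is feasible for both problems.

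For fixed $M$, the costs $\E_M[f(u_k)]$ are independent centered Gaussian variables of variance $1/(M\sqrt{\log(k+2)})$. For any $a>0$, they fall below $-a$ with probabilities $\exp(-O(\sqrt{\log k}))$, whose sum diverges. By the second Borel--Cantelli lemma, $V_M=-\infty$ almost surely, and $\socp_M$ has no solution.
\end{example}

\section{Conclusion}
For feasible problems satisfying (A1)--(A4), the sampled problem of \cite{LBP23} is asymptotically optimal at all but countably many risk levels, and padding its risk constraint removes the exception. Once trajectories are known to depend continuously on the control, the proof takes only the strong law on a finite net, compactness, and a scalar tail bound at a fixed competitor. The argument is qualitative: it gives no sample-size bound and no rate for $\bD(S_M,S)$.

\begin{thebibliography}{9}
\bibitem{LBP23} T.~Lew, R.~Bonalli, and M.~Pavone. Risk-averse trajectory optimization via sample average approximation. arXiv:2307.03167, 2023.
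\bibitem{LBP22} T.~Lew, R.~Bonalli, and M.~Pavone. Sample average approximation for stochastic programming with equality constraints. arXiv:2206.09963, 2022.
\bibitem{LeGall} J.-F.~Le Gall. \emph{Brownian Motion, Martingales, and Stochastic Calculus}. Springer, 2016.
\bibitem{Jennrich} R.~I.~Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.}, 40(2):633--643, 1969.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 2009.
\bibitem{TR} L.~Tian and J.~O.~Royset. Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications. arXiv:2507.15801, 2025.
\bibitem{LA} J.~Luedtke and S.~Ahmed. A sample approximation approach for optimization with probabilistic constraints. \emph{SIAM J. Optim.}, 19(2):674--699, 2008.
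\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2(3):21--41, 2000.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Throughout, (A1)--(A4) hold. The letter $c$ denotes a finite constant that depends only on the problem data and may change from line to line. We first construct the version of the trajectories that defines $\socp_M$.

\begin{lemma}[Continuity in the Control]\label{lem:cont}
There are a version of $(x_u)_{u\in\U}$ that is continuous in $u$, and integrable random variables $\rho_k\ge0$ with $\E[\rho_k]\to0$, such that for all $u,v\in\U$ and $k\ge1$,
\begin{equation}\label{eq:modulus}
\|u-v\|\le2^{-k}\ \implies\ \|x_u-x_v\|_\infty\le\rho_k .
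\end{equation}
\end{lemma}

\begin{proof}
Set $p=4z$. Let $\Delta=x_u-x_v$, let $\tau$ be the first time that $\|\Delta\|$ reaches a level $R>0$, and put $e(s)=\E[\sup_{r\le s\wedge\tau}\|\Delta(r)\|^p]\le R^p$. Apply the Cauchy--Schwarz inequality to the drift of $\Delta$. To its martingale part, apply the Burkholder--Davis--Gundy inequality \cite[Chapter 5]{LeGall},
$\E[\sup_{r\le s}\|\int_0^r\Sigma\,\dd W\|^p]\le c\,\E[(\int_0^s\|\Sigma\|^2\dd r)^{p/2}]$.
Using (A1) and then H\"older's inequality, we get
\begin{align*}
e(s)&\le c\,\E\bigg[\Big(\int_0^{s\wedge\tau}\|\Delta(r)\|^2\dd r+\|u-v\|^2\Big)^{p/2}\bigg]\\
&\le c\int_0^se(r)\,\dd r+c\|u-v\|^p .
\end{align*}
Gr\"onwall's lemma and $R\to\infty$ give the standard estimate
\begin{equation}\label{eq:moment}
\E\big[\|x_u-x_v\|_\infty^p\big]\le c\|u-v\|^p .
\end{equation}

By (A3), there are sets $N_k\subseteq\U$ with at most $c2^{kz}$ elements and maps $\pi_k:\U\to N_k$ with $\|\pi_ku-u\|\le2^{-k}$. Let $D_k$ be the maximum of $\|x_v-x_w\|_\infty$ over pairs $v,w\in N_k\cup N_{k+1}$ with $\|v-w\|\le3\cdot2^{-k}$. Bounding $D_k^p$ by a sum over these pairs and using \eqref{eq:moment},
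\[
\E[D_k]\le\E[D_k^p]^{1/p}\le c\big(2^{2kz}2^{-kp}\big)^{1/p}=c2^{-k/2}.
\]
Thus $\rho_k=3\sum_{j\ge k}D_j$ is integrable and $\E[\rho_k]\to0$.

We have $\|x_{\pi_{j+1}u}-x_{\pi_ju}\|_\infty\le D_j$. On the almost sure event $\{\rho_1<\infty\}$, the sequence $x_{\pi_ju}$ therefore has a limit $\tilde x_u$ for every $u$. Set $\tilde x_u=0$ off this event. By \eqref{eq:moment}, $\tilde x_u=x_u$ almost surely for each $u$. If $\|u-v\|\le2^{-k}$, then $\|\pi_ku-\pi_kv\|\le3\cdot2^{-k}$, so
\[
\|\tilde x_u-\tilde x_v\|_\infty\le D_k+2\sum_{j\ge k}D_j\le\rho_k .
\]
Since $\rho_k\to0$ on $\{\rho_1<\infty\}$, this version is continuous in $u$.
\end{proof}

By (A2) and Section \ref{sec:risk}, both problems can be posed over pairs $\theta=(u,t)$ in the compact set $\Theta=\U\times[-L,L]$, with the same optimal values and optimal controls. The risk constraint of \ocp then reads $\E[g_\alpha(u,t)]\le0$. Give $\Theta$ the metric $\max(\|u-u'\|,|t-t'|)$, and write
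\[
\Phi(\theta)=\big(f(u),\,g_\alpha(u,t),\,h(u)\big).
\]

\begin{lemma}[Uniform Convergence]\label{lem:ulln}
The maps $\E[\Phi]$ and $\E_M[\Phi]$ are continuous on $\Theta$ and, $\bProb$-almost surely,
\begin{equation}\label{eq:ulln}
\sup_{\theta\in\Theta}\big\|\E_M[\Phi(\theta)]-\E[\Phi(\theta)]\big\|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
By (A2),
\[
\|\Phi(\theta)-\Phi(\theta')\|\le c\big(\|x_u-x_{u'}\|_\infty+\|u-u'\|+|t-t'|\big).
\]
Hence $\E_M[\Phi]$ is continuous. By \eqref{eq:modulus}, the values of $\Phi$ at points within distance $2^{-k}$ differ by at most $r_k=c(\rho_k+2^{-k})$. Since $\E[r_k]\to0$, the map $\E[\Phi]$ is continuous too. If $\Theta_k$ is a finite $2^{-k}$-net of $\Theta$, the supremum in \eqref{eq:ulln} is at most
\[
\max_{\theta\in\Theta_k}\big\|\E_M[\Phi(\theta)]-\E[\Phi(\theta)]\big\|+\E_M[r_k]+\E[r_k].
\]
By the strong law of large numbers, this bound tends to $2\E[r_k]$ almost surely, simultaneously for all $k$. Let $k\to\infty$.
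\end{proof}

In particular, whenever \ocp or $\socp_M$ is feasible, its solution set is nonempty and compact. The next lemma reduces the theorem to an upper bound on $V_M$.

\begin{lemma}[Comparison]\label{lem:compact}
Let \ocp be feasible, let $\delta_M,\eta_M\to0$, and fix $\bar\omega$ satisfying \eqref{eq:ulln}. If
\begin{equation}\label{eq:upper}
\limsup_M V_M\le V(\alpha)
\end{equation}
along an increasing sequence of sample sizes, then along that sequence $S_M$ is eventually nonempty and \eqref{eq:conclusion} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:upper}, $\socp_M$ is eventually feasible. Choose an optimal pair $\theta_M\in\Theta$ whose control is farthest from $S$. Any subsequence has a further subsequence along which $\theta_M$ converges to some $\theta=(u,t)$. Along it, $\E_M[\Phi(\theta_M)]\to\E[\Phi(\theta)]$ by Lemma \ref{lem:ulln}. The paddings vanish, so $\theta$ is feasible for \ocp, and
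\[
V(\alpha)\le\E[f(u)]=\lim V_M\le V(\alpha).
\]
Thus $u\in S$, and \eqref{eq:conclusion} holds along the further subsequence. As the first subsequence was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to show that \eqref{eq:upper} holds almost surely. For a fixed random variable with $|Y|\le B$, Hoeffding's inequality \cite{Hoeffding} states that
\[
\bProb\big(|\E_M[Y]-\E[Y]|>\delta_M\big)\le2\exp\Big(-\frac{M\delta_M^2}{2B^2}\Big).
\]
This is summable because $M\delta_M^2=C^2M^{2\epsilon}$. By the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:point}
|\E_M[Y]-\E[Y]|\le\delta_M\quad\text{for all large }M.
\end{equation}

\emph{Case (i).} Fix an optimal pair $(u,t)\in\Theta$ of \ocp. Apply \eqref{eq:point} to $g_\alpha(u,t)$ and to the components of $h(u)$, all bounded by (A2). Almost surely, $(u,t)$ is eventually feasible for $\socp_M$, so $V_M\le\E_M[f(u)]\to V(\alpha)$.

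\emph{Case (ii).} Since $\alpha\notin\Exc$, there is a sequence of levels $\beta\uparrow\alpha$ with $\beta<\alpha$, $V(\beta)<\infty$, and $V(\beta)\to V(\alpha)$. For each of them, fix an optimal pair $(u,t)\in\Theta$ of \ocp at level $\beta$.
\begin{itemize}
\item If $\E[(Z_u-t)_+]>0$, then $\E[g_\alpha(u,t)]<\E[g_\beta(u,t)]\le0$. By the strong law, almost surely $\E_M[g_\alpha(u,t)]\le0$ for all large $M$.
\item If $\E[(Z_u-t)_+]=0$, then $g_\alpha(u,t)=t=\E[g_\beta(u,t)]\le0$ almost surely, and the same conclusion holds.
\end{itemize}
The terminal constraint is again handled by \eqref{eq:point}. Hence, almost surely, $(u,t)$ is eventually feasible for $\socp_M$, and $\limsup_MV_M\le V(\beta)$. Intersecting these countably many events and letting $\beta\uparrow\alpha$ gives \eqref{eq:upper}.
\end{proof}

\section{Proof of Proposition \ref{prop:sub}}\label{app:sub}
Fix an optimal pair $(u,t)\in\Theta$ of \ocp, so that $\E[g_\alpha(u,t)]\le0$. Almost surely, $\E_M[g_\alpha(u,t)]\le0$ for infinitely many $M$. This is immediate if $g_\alpha(u,t)$ is almost surely constant, and follows from \eqref{eq:signs} otherwise. By \eqref{eq:point}, applied to the components of $h(u)$, the pair $(u,t)$ is feasible for $\socp_M$ at all sufficiently large such $M$. Thus \eqref{eq:upper} holds along these sample sizes, and Lemma \ref{lem:compact} applies. \hfill$\square$

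\end{document}
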